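# The Price of Dynamic Consistency for Quantiles in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that optimizes a $\tau$-quantile in a Markov decision process may cease to be optimal after its first action. We determine how well a single policy can serve all the successive selves of the agent. With $m$ ordered outcomes, we compute a randomized policy whose outcome falls below the quantile that is optimal at any given stopping time with probability at most $2\sqrt{\tau\ln m}$, whatever the horizon $T$. We prove that the constant 2 is optimal, and we find the optimal order of this probability for all $\tau$, $m$ and $T$. If the guarantee must hold conditionally on every history, the best bound is instead $\Theta(\tau^{1/\min(T,m-1)})$.

## 1 Introduction

Markov Decision Processes (MDPs) describe an agent who acts repeatedly under uncertainty. When she cares about what can be secured with probability $1-\tau$, a natural objective is the $\tau$-quantile of the outcome, known in finance as Value-at-Risk. This criterion needs only an order on episodes, and Gilbert, Weng and Xu (2017) showed how to optimize it in that generality.

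Quantiles, however, are dynamically inconsistent. An agent who keeps her initial plan may have no chance of reaching the level that becomes optimal one step later. An agent who replans spends her risk budget again at every step, and may almost surely miss her initial goal. Gilbert, Weng and Xu keep the initial plan. They leave open a third approach, *sophisticated resolute choice* (Jaffray 1998; Fargier, Jeantet and Spanjaard 2011), which seeks one policy that is acceptable at all dates.

The first question about this approach is whether a good compromise exists. As there is one self to satisfy at each date, one may expect its quality to deteriorate with the horizon.

**Our contribution:** Call a self *disappointed* if the final outcome is below the optimal $\tau$-quantile available to her. Let $m$ be the number of outcome levels and $T$ the horizon.

- Every MDP has a policy that disappoints the self at any stopping time with probability at most $2\sqrt{\tau\ln m}$. It is computed by backward induction (Theorem 1). Deterministic policies cannot guarantee better than the order of $\min\{1,\tau T,\tau m\}$.
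- The best possible guarantee is $\Theta(\min\{1,\tau T,\sqrt{\tau\ln(1+\tau m^2)}\})$ for all parameters (Theorem 2), and the constant 2 above is sharp (Theorem 3).
- For fixed $\tau$, such as the median, and unrestricted horizons, the best probability of *not* disappointing is $\exp(-\Theta(\sqrt{\ln m}))$ (Theorem 4).
- If every history must be protected, however unlikely it is, the best guarantee is $\Theta(\tau^{1/\min(T,m-1)})$ (Theorem 5).

Section 2 states the problem and Section 3 gives the algorithm. Section 4 shows that its guarantee is optimal. Sections 5 and 6 treat conditional guarantees and the infinite horizon. Section 7 reviews related work and Section 8 concludes. All proofs are in the supplementary material.

## 2 Background

### 2.1 Markov Decision Process

We consider an MDP with finite state and action sets $\mathcal S$ and $\mathcal A$, transition function $\mathcal P$, a fixed initial state and horizon $T\ge1$. A history $h_t$ lists the states and actions up to the state at time $t$. Policies may be randomized and history-dependent. We use the standard equivalence between such policies and mixtures of deterministic ones.

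Each episode $h_T$ has a *wealth level* $W$ in a totally ordered set, which we identify with $\{1,\dots,m\}$, $m\ge2$. Only the order matters, and $W$ may be any function of the episode.

For running times, we assume as Gilbert, Weng and Xu do that wealth is updated step by step. We write $\mathcal X$ for the set of reachable triples (time, state, current wealth).

### 2.2 Quantile Criterion

The *risk* of level $w$ at history $h$ is
$$V_w(h)=\min_\pi \mathbb P^\pi(W<w\mid h),$$
where $\pi$ ranges over continuations from $h$. It is nondecreasing in $w$, and $V_1=0$. We have $V_w(h_T)=\mathbf 1\{W<w\}$ and, for a shorter history $h$ ending in state $s$,
$$V_w(h)=\min_a\sum_{s'}\mathcal P(s,a,s')\,V_w(has').\tag{1}$$
Let $a_w(h)$ be a minimizing action.

Fix $\tau\in(0,1)$. The *aspiration* of the self at $h$ is
$$q(h)=\max\{w: V_w(h)\le\tau\}.$$
This is the optimal upper $\tau$-quantile from $h$ (Gilbert, Weng and Xu 2017, Lemma 2). Note that $q(h_T)=W$.

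The optimal lower $\tau$-quantile is at most $q(h)$, and at least the aspiration for any $\tau'<\tau$. Our bounds therefore carry over to it.

### 2.3 Dynamic Consistency

**Definition 1.** The *disappointment* of a policy $\pi$ is
$$\Delta(\pi)=\max_\sigma \mathbb P^\pi\big(W<q(h_\sigma)\big),$$
where $\sigma\le T$ ranges over the stopping times of the history. The *price of dynamic consistency* $\Delta^*(\tau,m,T)$ is the supremum of $\min_\pi\Delta(\pi)$ over all MDPs with $m$ levels and horizon $T$.

Thus an observer may watch the process and pick the worst moment to compare the policy with a fresh optimization.

This also gives a guarantee at all dates simultaneously. Fix $\alpha\in(0,1)$ and stop when $\mathbb P^\pi(W<q(h_t)\mid h_t)$ first exceeds $\alpha$. This event has probability at most $\Delta(\pi)/\alpha$. Outside it, the conditional upper $\alpha$-quantile of $\pi$ is at least the optimal $\tau$-quantile at every step of the episode.

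**Example 1.** Let $n=\min(T,m-2)\ge2$. The agent starts at level 2. At each of $n$ steps she either stops for good or bets. A bet gains one level with probability $1-\tau$, and otherwise ends the process at level 1. Every self who can bet aspires to exactly one more level.

The policy optimal at time 0 bets once and stops, so $\Delta\ge1-\tau$. The replanning policy always bets, so $\Delta\ge1-(1-\tau)^n$.

A deterministic policy that stops after $k<n$ bets disappoints self 0 with probability at least $1-(1-\tau)^k$, and self $k$ with probability $(1-\tau)^k$. Hence every deterministic policy has $\Delta\ge\min\{1/2,1-(1-\tau)^n\}$.

In contrast, stopping with probability $\sqrt\tau$ at each step makes at most $1/\sqrt\tau$ bets on average, and gives $\Delta\le2\sqrt\tau$.

A general MDP has no action that stops for good, and a refused bet may be followed by many others. The agent must then look ahead to decide which bets to refuse.

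## 3 Solving Algorithm

### 3.1 Target Policies

A *target policy* remembers a level $\ell_t$, with $\ell_0=1$. At time $t<T$ it chooses $\ell_{t+1}$ and plays $a_{\ell_{t+1}}(h_t)$. A *raise* is a step at which $\ell_{t+1}=q(h_t)>\ell_t$. The policy is *monotone* if its target changes only by raises. Let $N$ be the number of raises and $L=\ell_T$ the final target.

**Lemma 1.** *Every monotone target policy satisfies*
$$\mathbb P(W<L)\le\tau\,\mathbb E N\qquad\text{and}\qquad \mathbb E\big[(1-\tau)^{-N}\mathbf 1\{W\ge L\}\big]\ge1.$$

Raising whenever possible makes $L\ge q(h_t)$ for all $t<T$. Therefore
$$\Delta^*\le\tau\min(T,m-1).\tag{2}$$
By Example 1, this order is optimal for deterministic policies, up to the trivial bound 1.

### 3.2 Dynamic Programming

A self whose aspiration is refused may still be served by a later raise. Algorithm 1 exploits this. Given a tolerance $\rho$, it raises with the *smallest* probability that keeps the chance of $L<q(h)$ at most $\rho$. To evaluate this chance, it propagates the distribution of $L$ backward.

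> **Algorithm 1: Reluctant Backward Induction**
>
> **Data:** an MDP, $\tau$, and $\rho\in(0,1]$. **Result:** a policy $\pi_\rho$.
>
> 1. Compute $V_w$, $a_w$ and $q$ by (1).
> 2. Let $\mu(h_T,\ell)$ be the point mass at $\ell$.
> 3. For $t=T-1$ down to $0$, and each $t$-history $h$, with last state $s$:
>    - For each level $k$, set $\nu(h,k)=\sum_{s'}\mathcal P(s,a_k(h),s')\,\mu(h\,a_k(h)\,s',k)$.
>    - For each level $\ell$:
>      - let $b$ be the mass of $\nu(h,\ell)$ strictly below $q(h)$;
>      - set $p(h,\ell)=0$ if $b\le\rho$, and $p(h,\ell)=1-\rho/b$ otherwise;
>      - set $\mu(h,\ell)=p(h,\ell)\,\nu(h,q(h))+(1-p(h,\ell))\,\nu(h,\ell)$.
> 4. Return the monotone target policy that raises with probability $p(h_t,\ell_t)$.

All these quantities can be indexed by $\mathcal X$ instead of histories. The algorithm then takes $O(|\mathcal X||\mathcal S|\,m\,(m+|\mathcal A|))$ arithmetic operations.

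**Lemma 2.** *Under $\pi_\rho$, every stopping time $\sigma$ satisfies $\mathbb P(\sigma<T,\ L<q(h_\sigma))\le\rho$.*

The central fact is that this policy rarely raises, however long the horizon. It tosses a coin only when the result affects the distribution of $L$. Each expected raise then reveals at least $\rho$ nats of information about $L$, whose entropy is at most $\ln m$.

**Lemma 3.** *Under $\pi_\rho$, $\mathbb EN\le(\ln m)/\rho$. If $\rho m\ge1$, then also $\mathbb EN\le\ln(e\rho m)/\rho$.*

**Theorem 1.** *In every MDP and at every horizon,*
$$\Delta(\pi_\rho)\le\rho+\frac{\tau\ln m}{\rho}.$$
*If $\rho m\ge1$, then $\ln m$ may be replaced by $\ln(e\rho m)$. In particular, $\Delta^*(\tau,m,T)\le2\sqrt{\tau\ln m}$.*

For instance, with additive rewards in $\{0,1\}$ the bound is $2\sqrt{\tau\ln(T+1)}$, whereas (2) gives $\tau T$.

## 4 Optimality

### 4.1 Offer Games

Our main lower bounds come from the following deterministic game.

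**Definition 2.** An *offer game* is a finite binary tree. Each internal node has a positive integer *offer*, a nonnegative *stake*, and two children, *accept* and *decline*. Each offer exceeds those accepted before it, and the stakes on each branch sum to at most 1.

The *payoff* of a branch is its last accepted offer, or 0 if there is none. Its *cost* is $\tau N+U$, where $N$ is its number of acceptances and $U$ is the total stake of its offers that exceed the payoff.

**Lemma 4.** *Suppose that an offer game has offers at most $m-2$, and that every branch costs at least $g>0$.*

*(a) If its depth is at most $n\le T$ and all stakes equal $1/n$, then in some MDP every policy satisfies $\max_t\mathbb P(W<q(h_t))\ge(1-e^{-g})/2$.*

*(b) If its depth is at most $T-1$ and $\tau\le g\le1$, then $\Delta^*(\tau,m,T)\ge g(1-\sqrt g)^2$.*

### 4.2 The Price of Dynamic Consistency

A game in which each declined bet is replaced by two bets of half the size gives the right order for all parameters.

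**Theorem 2.** *For all $\tau\in(0,1)$, $m\ge2$ and $T\ge1$,*
$$\frac G{10}\le\Delta^*(\tau,m,T)\le3G,\qquad G=\min\Big\{1,\ \tau T,\ \sqrt{\tau\ln(1+\tau m^2)}\Big\}.$$
*The lower bound holds even if only deterministic times $\sigma$ are allowed.*

A finer game shows that the constant in Theorem 1 cannot be improved.

**Theorem 3.** *Along any sequence of parameters with $\sqrt{\tau\ln m}=o(\min\{1,\tau T\})$ and $\ln m/\ln(1/\tau)\to\infty$,*
$$\Delta^*(\tau,m,T)=(2+o(1))\sqrt{\tau\ln m}.$$

### 4.3 Fixed Quantiles

When $\tau\ln m$ is large, the relevant quantity is $1-\Delta^*$, the probability of meeting the aspiration. It tends to zero, but more slowly than any power of $m$.

**Theorem 4.** *Let $\eta=\ln\frac1{1-\tau}$ and $n=\lceil\sqrt{2\ln m/\eta}\,\rceil$. For every $T$,*
$$1-\Delta^*(\tau,m,T)\ge\frac{(1-\tau)^{n+2}}{4n+2}.$$
*For fixed $\tau$ and $m\to\infty$,*
$$e^{-(1+o(1))\sqrt{2\eta\ln m}}\le1-\sup_T\Delta^*(\tau,m,T)\le e^{-(1-o(1))\sqrt{(\eta/2)\ln m}}.$$

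## 5 Conditional Guarantees

Definition 1 weights selves by their probability of occurring. One may instead ask to control
$$\Delta_\infty(\pi)=\max_h\mathbb P^\pi(W<q(h)\mid h)$$
over all histories of positive probability. Let $\Delta_\infty^*(\tau,m,T)$ be the corresponding price.

**Theorem 5.** *With $k=\min(T,m-1)$,*
$$\tfrac14\tau^{1/k}\le\Delta^*_\infty(\tau,m,T)\le8\,\tau^{1/k}.$$
*Moreover, $\Delta_\infty^*\to1$ whenever $\tau^{1/k}\to1$.*

The obstacle is that an unlucky self prefers a safe but low outcome, while earlier selves need her to keep trying. Nested situations of this kind amplify risk geometrically.

The two notions therefore differ greatly. Over long horizons, a fixed small disappointment is attainable with $\tau$ of order $1/\ln m$ under Definition 1. The conditional version requires $\tau$ exponentially small in $m$.

## 6 Infinite Horizon

Since Theorem 1 does not depend on $T$, it extends to discounted problems. Let rewards lie in $[0,1]$ and let $W=\sum_{t\ge0}\gamma^tr_t$ with $\gamma\in(0,1)$. Let $q(h)$ be the supremum of the upper $\tau$-quantiles of $W$ attainable from $h$.

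**Proposition 1.** *For $\varepsilon\in(0,1)$, put*
$$T=\Big\lceil\tfrac1{1-\gamma}\ln\tfrac2{\varepsilon(1-\gamma)}\Big\rceil,\qquad m=1+\Big\lfloor\tfrac{2T}{\varepsilon(1-\gamma)}\Big\rfloor.$$
*There is a policy with $\mathbb P(W<q(h_\sigma)-\varepsilon)\le2\sqrt{\tau\ln m}$ for every finite stopping time $\sigma$. It is computed in a number of operations polynomial in $|\mathcal S|$, $|\mathcal A|$, $1/\varepsilon$ and $1/(1-\gamma)$.*

## 7 Related Work

The conflict between successive selves goes back to Strotz (1955), and resolute choice to McClennen (1990). Most work on quantiles in MDPs takes the initial self's point of view. This includes Gilbert, Weng and Xu (2017), who use the functional backward induction of Liu and Koenig (2006). Li, Zhong and Brandeau (2022) and Hau et al. (2023) obtain dynamic programs by letting the quantile level vary along the history. This implements the initial optimum, but gives no guarantee to a later self who still uses $\tau$.

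In operations research and economics, consistency is often restored by replacing the criterion with a nested one (Ruszczyński 2010; de Castro and Galvao 2019). Iancu, Petrik and Subramanian (2015) measured how closely nested measures approximate static coherent ones. They compare criteria rather than policies, and quantiles are not coherent.

Another approach seeks an equilibrium between the selves. In a continuous-time portfolio model, He, Jiang and Kou (2020) showed that affine equilibria for quantiles below the median invest nothing in risky assets.

Closest to our work is the idea of cooperation between selves, due to Jaffray (1998). Fargier, Jeantet and Spanjaard (2011) and Jeantet, Perny and Spanjaard (2012) developed it into procedures for decision trees, under multiple priors and rank-dependent utility respectively. We know of no earlier bound on the quality of the best compromise for quantiles.

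Two proof ideas come from other fields. Entropy bounds the movement of beliefs in repeated games (Neyman 2013) and in bandit problems (Russo and Van Roy 2016), and Lemma 3 is in that spirit. The game behind Theorem 3 uses multiplicative weights (Littlestone and Warmuth 1994).

## 8 Conclusion

We have determined the worst-case price of sophisticated resolute choice for quantiles. Against all stopping times it is at most $2\sqrt{\tau\ln m}$ at every horizon, with a sharp constant, and backward induction attains this bound. Conditionally on every history it is of order $\tau^{1/\min(T,m-1)}$.

Algorithm 1 need not find the best compromise in a particular MDP, and we leave the complexity of that problem open. The constant in the exponent of Theorem 4 is determined only within a factor of 2.

## 9 Supplementary Material

For any target policy, write $Y_t=V_{\ell_t}(h_t)$. Then $Y_0=0$ and $Y_T=\mathbf 1\{W<L\}$. By (1),
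$$\mathbb E[Y_{t+1}\mid h_t,\ell_0,\dots,\ell_{t+1}]=V_{\ell_{t+1}}(h_t).\tag{3}$$

In the MDPs constructed below, a process that ends early waits in an absorbing state. Its level can be paid as a terminal reward, so the lower bounds also hold for ordinary additive rewards.

### Proof of Lemma 1

The right side of (3) equals $Y_t$ if there is no raise, and is at most $\tau$ if there is one. Summing over $t$ gives $\mathbb EY_T\le\tau\mathbb EN$.

Let $N_t$ count the raises before time $t$. At a raise,
$$\frac{1-V_{\ell_{t+1}}(h_t)}{1-\tau}\ge1\ge1-Y_t.$$
Hence $(1-\tau)^{-N_t}(1-Y_t)$ is a submartingale starting at 1. This gives the second claim. ∎

### Proof of Lemma 2

By backward induction, $\nu(h,\ell)$ and $\mu(h,\ell)$ are supported on levels at least $\ell$. In particular, $p(h,\ell)=0$ when $q(h)\le\ell$.

By the same induction, $\mu(h_t,\ell_t)$ is the law of $L$ given $h_t,\ell_0,\dots,\ell_t$. For $t<T$, its mass below $q(h_t)$ is $(1-p)b=\min(b,\rho)$. The event $\{\sigma=t\}$ is determined by $h_t$, so summing over $t<T$ proves the claim. ∎

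### Proof of Lemma 3

Let $f$ be a concave function on $[0,1]$, differentiable on $(0,1]$, such that $f(0)=0$ and
$$f(x)-xf'(x)=x\qquad(0<x\le\rho).$$
For a distribution $\mu$ on levels, put $H(\mu)=\sum_wf(\mu(w))$.

Fix $h$ and $\ell$. Abbreviate $p=p(h,\ell)$, $\mu=\mu(h,\ell)$, $\nu^+=\nu(h,q(h))$ and $\nu^-=\nu(h,\ell)$. We claim that
$$H(\mu)\ge pH(\nu^+)+(1-p)H(\nu^-)+p\rho.\tag{4}$$

This is trivial if $p=0$. Otherwise $p<1$, and $\mu$ has mass exactly $\rho$ below $q(h)$. Consider $w<q(h)$ with $x=\mu(w)>0$. Then $x\le\rho$, $\nu^+(w)=0$ and $\nu^-(w)=x/(1-p)$. Bounding $f$ by its tangent at $x$ gives
$$(1-p)f\Big(\frac x{1-p}\Big)\le(1-p)f(x)+pxf'(x)=f(x)-px.$$
The terms $px$ sum to $p\rho$. Applying concavity to the remaining coordinates proves (4).

By concavity again, $H(\nu(h,k))$ is at least the average of $H(\mu(h\,a_k(h)\,s',k))$ over the next state $s'$. Thus
$$\mathbb EH(\mu(h_t,\ell_t))\ge\mathbb EH(\mu(h_{t+1},\ell_{t+1}))+\rho\,\mathbb P(\text{raise at }t).$$
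Initially $H\le mf(1/m)$, and at time $T$ we have $H=f(1)$. Therefore
$$\rho\,\mathbb EN\le mf(1/m)-f(1).$$

For the first bound, take $f(x)=x\ln(1/x)$. For the second, take $f(x)=x\ln(e\rho/x)$ for $x\le\rho$ and $f(x)=\rho$ for $x\ge\rho$. ∎

*Finite precision.* For rational data, one may round each $p(h,\ell)$ up to a multiple of a unit fraction $\xi<\rho$ as it is computed. Whenever $p>0$, we still have $p<1$, and the mass below $q(h)$ lies in $[\rho-\xi,\rho]$. Lemma 2 is unchanged, and Lemma 3 holds with denominator $\rho-\xi$. Each backward step multiplies a common denominator by a fixed integer, so all numbers have polynomial length.

### Proof of Theorem 1

If $W<q(h_\sigma)$, then $\sigma<T$, and either $L<q(h_\sigma)$ or $W<L$. Lemmas 1–3 bound the probabilities of these two events. For the last claim, take $\rho=\sqrt{\tau\ln m}$ if this is at most 1. Otherwise the claim is trivial. ∎

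### Proof of Lemma 4

Give histories nonnegative weights $\lambda(h)$ that sum to at most 1 along every episode. Then
$$\mathbb E^\pi\sum_t\lambda(h_t)\mathbf 1\{W<q(h_t)\}\le\Delta(\pi).\tag{5}$$
Indeed, draw an independent uniform number in $[0,1]$, and stop when the accumulated weight exceeds it, or at $T$ if it never does. The left side of (5), which we call the *loss*, is linear in mixtures of policies. It suffices to bound it from below for deterministic policies.

Turn the game into an MDP in which payoff $z$ yields level $z+2$. Declining moves surely to the decline child. Accepting moves to the accept child unless an *accident* occurs, as specified below. Without accidents, a deterministic policy follows one branch. Let $N$ and $U$ refer to that branch, and let $\phi$ be the probability of no accident.

**(a)** An accident has probability $\tau$ and ends the process at level 1. At a node with offer $z$, accepting and then always declining shows that the aspiration is at least $z+2$.

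Put weight $1/(2n)$ on each time $0,\dots,n-1$, and a further $1/2$ on time 0. The loss is at least
$$\tfrac12(1-\phi)+\tfrac12\phi U=\tfrac12\big(1-(1-\tau)^N(1-U)\big)\ge\tfrac12(1-e^{-g}).$$
The weights depend only on time and sum to 1, so some fixed time satisfies the bound.

**(b)** Let $\theta=\sqrt g$. An accident has probability $\tau/\theta$ and leads to a *crisis* state with two actions. The safe action gives level 2. The risky action gives level 1 with probability $\theta$, and level $m$ otherwise.

The aspiration in a crisis is at least 2. At a node with offer $z$ it is at least $z+2\ge3$, because the agent can accept, decline afterwards, and take the risky action in a crisis.

Give each tree node $1-\theta$ times its stake, and give the root a further $\theta$. Give a crisis all the weight that remains. In a crisis, the safe action disappoints all earlier selves, whose weight is at least $\theta$. The risky action disappoints weight 1 with probability $\theta$. Hence the loss is at least
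$$\theta(1-\phi)+(1-\theta)\phi U,\qquad\phi=(1-\tau/\theta)^N.$$

If $\tau N\ge g$, the first term is at least $\theta(1-e^{-\theta})\ge(1-\theta)g$.

Otherwise $v=\tau N/\theta<\theta$. Then $\phi\ge1-v\ge1-\theta$ and $1-\phi\ge1-e^{-v}\ge(1-\theta)v$. The loss is at least $(1-\theta)^2(\tau N+U)\ge(1-\theta)^2g$. ∎

### Proof of Theorem 2

Put $u=\tau m^2$ and $B=\sqrt{\tau\ln(1+u)}$. Note that $G\le B\le\tau m$.

**Upper bound.** By (2), it remains to show $\Delta^*\le3B$ when $B\le1$. If $u\le e^2$, then $\ln(1+u)\ge u/4$, so $\Delta^*\le\tau m\le2B$.

If $u>e^2$, take $\rho=B$. Then $\rho m=\sqrt{u\ln(1+u)}\in[1,u]$, and so $\ln(e\rho m)\le\frac32\ln(1+u)$. Theorem 1 gives $\Delta^*\le\frac52B$.

**The halving game.** Fix integers $n\ge1$ and $j\ge0$. Keep an ordered list of intervals, initially the $n$ intervals of length $2^j$ that tile $[0,n2^j]$. The offer is the right endpoint of the first interval, with stake $1/n$.

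Accepting removes this interval. Declining replaces it by its two halves, or ends the game if it has length 1. The game also ends after $n$ offers.

If a unit interval is declined, then it and its $j$ ancestors were all declined and all end above the payoff. So $U\ge(j+1)/n$.

Otherwise $n$ offers are made. The declined intervals that end at or below the payoff are the internal nodes of a forest of full binary trees whose leaves were accepted. There are at most $N$ of them. The other declined intervals number $nU$. Thus $n\le2N+nU$, and the cost is at least $\frac{\tau n}2(1-U)+U$.

Every branch therefore costs at least
$$\min\{(j+1)/n,\ \tau n/2,\ 1\}.\tag{6}$$

**Choice of parameters.** A single lottery giving level 1 with probability $\tau$, and level 2 otherwise, has disappointment $\tau$ at time 0. This settles the case $G<8\tau$.

Suppose that $G\ge8\tau$, so that $m\ge8$. Take $n=\lceil G/(2\tau)\rceil\le5G/(8\tau)$. Then $n\le T$ and $n\le m-2$. Let $j$ be the largest integer with $n2^j\le m-2$. Using $\ln(1+u)\le u/\sqrt{1+u}$,
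$$2^{j+1}>\frac{m-2}n\ge\frac{\tau m}{G}\ge\sqrt{\frac u{\ln(1+u)}}\ge(1+u)^{1/4}.$$
Hence $j+1\ge B^2/(4\tau)\ge G^2/(4\tau)$, and (6) is at least $G/4$. Lemma 4(a) gives the lower bound $(1-e^{-G/4})/2\ge G/10$. ∎

### Proof of Theorem 3

Theorem 1 gives the upper bound. For the lower bound, fix $\varepsilon\le1/10$ with $1/\varepsilon$ an integer. Put
$$k=\varepsilon^{-3}+\varepsilon^{-2},\quad M=\lfloor(m-2)^{1/k}\rfloor,\quad\Lambda=(1-\varepsilon)\ln M,\quad\kappa=\sqrt{\tau\Lambda/\varepsilon^3}.$$
Then $\kappa^2/(\tau\ln m)\to(1-\varepsilon)/(1+\varepsilon)$.

**The game.** The payoff is a $k$-digit number in base $M$. The game proceeds in stages, and stage $i$ determines the $i$th most significant digit $c_i$. Offering digit $z$ in stage $i$ means offering the number $c_1\cdots c_{i-1}z0\cdots0$. Unplayed digits are 0.

Two counters $x$ and $y$ start at 1. A new stage begins as long as both are at least $\varepsilon$. It uses
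$$\rho=\kappa\sqrt{x/y}\in[\kappa\sqrt\varepsilon,\ \kappa/\sqrt\varepsilon],$$
and each of its offers has stake $\lambda=\varepsilon\tau/\rho$. By the hypotheses, far enough along the sequence every stage satisfies
$$\rho\le\varepsilon,\qquad\frac1{T-1}\le\lambda\le\varepsilon^2,\qquad\ln(\varepsilon\rho M)\ge\Lambda.$$

Within a stage, let $c$ be the last accepted digit, initially 0. For $c\le d<M$, let $K(d)$ count the declined digits of this stage that exceed $d$, with multiplicity. Put
$$\omega(d)=(1+\varepsilon)^{K(d)},\qquad Z=\sum_{d=c}^{M-1}\omega(d).$$
The stage repeats the following step.

1. If $\omega(c)>\varepsilon\rho Z$, it ends and is *complete*.
2. Otherwise, if its stakes total at least $\varepsilon^2$, it ends and is *aborted*.
3. Otherwise, it offers the least $z$ with $\sum_{c\le d<z}\omega(d)\ge\rho Z$.

As $\omega$ is nonincreasing, the sum in case 3 is at most $(1+\varepsilon)\rho Z<Z$. Hence $c<z<M$.

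After the stage, $y'$ is $y$ minus the stage's total stake. We set $x'=x-\varepsilon^3$ if the stage is complete, and $x'=x$ otherwise.

A stage uses stake at most $2\varepsilon^2$. Therefore $x'\ge(1-2\varepsilon)x$ and $y'\ge(1-2\varepsilon)y$, and both counters stay positive. It follows that the total stake is at most 1 and the depth is at most $T-1$. There are at most $\varepsilon^{-3}$ complete stages and $\varepsilon^{-2}$ aborted ones, so $k$ digits suffice.

**The cost of a stage.** Suppose that the stage has $N$ acceptances and $R$ refusals, and let $K=K(c)$ at its end. These $K$ offers exceed the final payoff whatever the later digits are. So the stage contributes at least $\tau N+\lambda K$ to the cost.

A refusal multiplies $Z$ by at least $1+\varepsilon\rho$. An acceptance multiplies it by at least $1-(1+\varepsilon)\rho$. As $\rho\le\varepsilon\le1/10$, at the end
$$\ln Z\ge\ln M+\frac{\varepsilon\rho R}{1+\varepsilon}-(1+3\varepsilon)\rho N.$$

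We always have $Z\le M\omega(c)$, and in a complete stage $Z\le\omega(c)/(\varepsilon\rho)$. Also $\ln\omega(c)\le\varepsilon K$. In both cases,
$$\varepsilon K\ge\frac{\Lambda(x-x')}{\varepsilon^3}+\frac{\varepsilon\rho R}{1+\varepsilon}-(1+3\varepsilon)\rho N.$$

Multiply by $(1+\varepsilon)\tau/\rho$, and add $\varepsilon\tau N$ to both sides. Since $\varepsilon\tau(N+R)=\rho(y-y')$, we obtain
$$\begin{aligned}(1+6\varepsilon)(\tau N+\lambda K)&\ge\frac{\kappa^2(x-x')}{\rho}+\rho(y-y')\\&=\kappa\,\frac{y(x-x')+x(y-y')}{\sqrt{xy}}\\&\ge\kappa\,\frac{xy-x'y'}{\sqrt{xy}}\\&\ge(2-2\varepsilon)\kappa\big(\sqrt{xy}-\sqrt{x'y'}\big).\end{aligned}$$

**Conclusion.** These bounds telescope, and $xy<\varepsilon$ when the game ends. Every branch therefore costs at least
$$g=\frac{(2-2\varepsilon)(1-\sqrt\varepsilon)}{1+6\varepsilon}\,\kappa.$$
We have $g\to0$ and $g/\tau\to\infty$, so Lemma 4(b) gives $\Delta^*\ge(1-o(1))g$. Letting $\varepsilon\to0$ finishes the proof. ∎

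### Proof of Theorem 4

**Existence of a policy.** Put $\zeta=e^{-\eta(n+2)}/(4n+2)$ and $\zeta_k=\zeta e^{\eta k}$.

There are finitely many deterministic policies and stopping times. A mixture of stopping times gives weights $\lambda(h)$ that sum to 1 along every episode. By the minimax theorem, it suffices to find, for any such weights, a policy under which the expected weight of the satisfied selves is at least $\zeta$.

Let $B_k=\lceil e^{\eta(n-k)}\rceil$ for $0\le k<n$. Then $\prod_kB_k\ge e^{\eta n^2/2}\ge m$. We can thus split the levels recursively into intervals, with at most $B_k$ children at depth $k$ and singletons at depth $n$.

We use a monotone target policy. After $k$ raises, it holds an interval $I_k$ of depth $k$ that contains its target $\ell$. For $k\ge1$, the past selves with aspiration in $I_k$ have weight at least $\zeta_{k+1}$. At a time $t<T$ with aspiration $q$, it counts all selves up to and including the current one, and acts as follows.

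1. If the selves with aspiration at most $\max(q,\ell)$ have weight at least $\zeta_{k+1}$, it adopts the target $\max(q,\ell)$ for good.
2. Otherwise, if $q>\ell$, the invariant forces $q\in I_k$, and hence $k<n$. Let $J$ be the child containing $q$. If the selves with aspiration in $J$ have weight at least $\zeta_{k+2}$, it raises and sets $I_{k+1}=J$. If not, it *refuses* this self and keeps $\ell$.
3. In the remaining case it keeps $\ell$.

Let $C$ be $\lambda(h_T)$ plus the weight of the earlier selves with aspiration at most $L$. We show that $C\ge\zeta_N$ on every episode. This is clear if rule 1 applies at some time.

Suppose it never applies. The selves before $T$ who were not refused have weight less than $\zeta_{n+1}$, by the test at time $T-1$. Those refused after exactly $k$ raises have weight at most $B_k\zeta_{k+2}\le2\zeta_{n+2}$. The total weight before $T$ is thus at most $(2n+1)\zeta_{n+2}=1/2$. Hence $C\ge1/2\ge\zeta_N$.

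If $W\ge L$, all selves counted in $C$ are satisfied. By Lemma 1, the expected satisfied weight is at least $\zeta\,\mathbb E[e^{\eta N}\mathbf 1\{W\ge L\}]\ge\zeta$. This proves the first inequality and the asymptotic lower bound.

**A hard MDP.** Take a horizon $T\ge2$ and let $k=\lceil2\ln T/\eta\rceil$. Levels are strings $(c_0,\dots,c_k)\in\{0,\dots,T\}^{k+1}$ in lexicographic order. The state holds the time, a current string, initially $(T,0,\dots,0)$, and a counter $j$, initially 0. The final string is the outcome.

At time $t$, if $j<k$, the offer is the current string with $c_{j+1}$ replaced by $T-t$. Declining changes nothing. Accepting has two possible results.

- With probability $1-\tau$, the offer becomes the current string and $j$ increases by one.
- With probability $\tau$, it *fails*: $c_0$ decreases by one, and $j$ and the other digits are reset to 0.

If $j$ reaches $k$, the process ends. Every aspiration is at least the current offer.

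Under any policy, $j$ reaches $k$ with probability at most $T(1-\tau)^k\le1/T$. Suppose it does not. An offer made at or before a failure exceeds the final string in digit $c_0$. Any other declined offer also exceeds the final string, because the values offered for a digit decrease with time. So at most $k-1$ of the $T$ selves before the horizon are satisfied.

Averaging over $t$ gives $1-\Delta(\pi)\le k/T$. For fixed $\varepsilon\in(0,1)$, take $T=\lfloor\exp((1-\varepsilon)\sqrt{(\eta/2)\ln m})\rfloor$. Then $(T+1)^{k+1}\le m$ for large $m$, which proves the asymptotic upper bound. ∎

### Proof of Theorem 5

**Lower bound.** Let $\beta=\tau^{1/k}$. Take states $c_0,\dots,c_k$, where $c_0$ is initial and $c_k$ ends the process at level 1. For $i<k$, *continuing* from $c_i$ leads to $c_{i+1}$ with probability $\beta$, and otherwise ends at the top level $k+1$. For $1\le i<k$, the agent may instead *quit* with level $k+1-i$.

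The aspiration at $c_0$ is the top level, since $\beta^k=\tau$. The aspiration at $c_i$ is at least $k+1-i$.

Let $\delta=\Delta_\infty(\pi)$, and suppose that $4\delta/(1+\delta)^2<\beta$. For a state $c_i$ reached with positive probability, let $F_i$ be the conditional probability of missing the top level. We show that $F_i\ge(1+\delta)/2$ for $i\ge1$, by downward induction.

We have $F_i=1$ if $i=k$ or if the policy surely quits at $c_i$. Otherwise let $r>0$ be its probability of continuing. Every outcome from $c_{i+1}$ other than the top level disappoints the self at $c_i$, so $r\beta F_{i+1}\le\delta$. Hence
$$F_i=1-r(1-\beta F_{i+1})\ge1+\delta-\frac{\delta}{\beta F_{i+1}}\ge\frac{1+\delta}2.$$

At $c_0$ we then get $\delta\ge\beta F_1>2\delta/(1+\delta)\ge\delta$, a contradiction. Thus $4\delta/(1+\delta)^2\ge\beta$. This gives $\delta\ge\beta/4$, and $\delta\to1$ as $\beta\to1$.

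**Upper bound in terms of $T$.** Let $\beta=\tau^{1/T}$ and $\theta_t=\beta^{T-t}$. Use the target policy that sets $\ell_{t+1}=q(h_t)$ if $q(h_t)>\ell_t$ or $Y_t>\theta_t$, and keeps its target otherwise. Then
$$\ell_{t+1}\ge q(h_t),\qquad V_{\ell_{t+1}}(h_t)\le\min(\theta_t,\ Y_t+\tau).$$

The self at time $t<T$ is disappointed only if the target is lowered later or $W<L$. In either case, $R_i=Y_i/\theta_i\ge1$ for some $i>t$. By (3),
$$\mathbb E[R_{t+1}\mid h_t]\le\beta,\qquad\mathbb E[R_{i+1}\mid h_i]\le R_i+\beta^{i+1}.$$
Stopping at the first such $i$ bounds the conditional probability by $\beta+\beta^2+\cdots$. So $\Delta_\infty^*\le\min\{1,\beta/(1-\beta)\}\le2\tau^{1/T}$.

**Upper bound in terms of $m$.** Now let $\beta=(2(m-1)\tau)^{1/(m-1)}\le2\tau^{1/(m-1)}$. We show that $\Delta_\infty^*\le4\beta$, and may assume $\beta\le1/4$. Put $\theta(w)=\beta^{w-2}$, so that $\theta(m+1)=2(m-1)\tau$.

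The policy raises whenever $q(h_t)>\ell_t$. Otherwise it takes as target the largest $w\le\ell_t$ with $V_w(h_t)\le\theta(w)$. In both cases,
$$\ell_{t+1}\ge q(h_t),\qquad V_{\ell_{t+1}}(h_t)\le\theta(\ell_{t+1}).$$

A self with aspiration 1 is never disappointed, so fix $t<T$ with $w=q(h_t)\ge2$. Let $E_t$ be the event that $Y_i\ge\theta(w)$ for some $i>t$. If the target first falls below $w$ at a time $i>t$, then $Y_i\ge V_w(h_i)>\theta(w)$. If it never does and $W<w$, then $Y_T=1\ge\theta(w)$. So both a fall below $w$ and disappointment imply $E_t$.

We prove $\mathbb P(E_t\mid h_t)\le2\beta$ by backward induction on $t$. A raise at a time $i>t$ can be followed by another raise to the same level only if $E_i$ occurs. By induction, this has conditional probability at most $1/2$. The expected number of raises after time $t$ is therefore at most $2(m-1)$.

Each raise adds at most $\tau$ to the risk, and lowering the target adds nothing. Moreover $V_{\ell_{t+1}}(h_t)\le\theta(w+1)$, whether $\ell_{t+1}=w$ or $\ell_{t+1}>w$. By (3) and optional stopping,
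$$\theta(w)\,\mathbb P(E_t\mid h_t)\le\theta(w+1)+2(m-1)\tau\le2\theta(w+1).$$
This completes the induction. ∎

### Proof of Proposition 1

For $t<T$, round $\gamma^tr_t$ down to a multiple of $\varepsilon/(2T)$, and let $\tilde W$ be the sum of the rounded terms. It takes at most $m$ values. Since $\gamma^T/(1-\gamma)\le\varepsilon/2$, every trajectory satisfies $\tilde W\le W\le\tilde W+\varepsilon$.

Let $\tilde q$ be the aspiration for $\tilde W$. Then $q(h_t)\le\tilde q(h_{\min(t,T)})+\varepsilon$ for all $t$. So $W<q(h_\sigma)-\varepsilon$ implies $\tilde W<\tilde q(h_{\min(\sigma,T)})$.

Apply Theorem 1 to $\tilde W$, and act arbitrarily from time $T$ on. The running time follows from $|\mathcal X|\le(T+1)|\mathcal S|m$. ∎
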